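# SHARP CONSTANTS FOR LOSS-FREE PROCEDURES IN THE $k$-EXTENDED SEQUENCE COMPOUND GAME WITH MANY STATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the $m$ state sequence compound decision problem in which past states are observed exactly and the component risk set lies in $[0,B]^m$. A procedure is called loss-free if it plays a Bayes response to a random weight vector formed without reference to the risk set. Vardeman (1975), extending Hannan (1957), gave loss-free procedures whose total risk over $N$ stages exceeds the $k$-extended envelope by at most $\sqrt6\,B(m^kN)^{1/2}$.

We find the best constant that can replace $\sqrt6$, in the limit as first $N$ and then $m/k$ tend to infinity. It is $1/2$ if the procedure may depend on $N$. It is $\gamma/2=0.6534\ldots$ if the procedure may not, where $\gamma$ is Davis's constant. The upper bounds hold for all $m$, $k$ and $N$, the second with an added logarithmic term. The lower bounds apply to every loss-free procedure.

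For convex risk sets, a rescaled form of Blackwell's procedure, which uses the risk set but not $N$, has limiting constant at most $1/2$. For $k=1$, the minimax pseudo U-calibration error is shown to be $(1+o(1))(mN)^{1/2}$ as $m$ and $N/m$ tend to infinity.

## 0. INTRODUCTION

Hannan (1957) showed that a player who responds to a randomly perturbed count of the past states does nearly as well as the best constant choice in hindsight. Vardeman (1975, §§3.3, 3.5) carried this over to the $k$-extended standard, in which the competing choice may depend on the preceding $k-1$ states. For $m$ states and a risk set in $[0,B]^m$, his bound on the excess risk is
$$\sqrt6\,B(m^kN)^{1/2}.\tag{1}$$
The perturbed counts in these procedures depend on neither the risk set nor $N$. Vardeman also obtained a bound of the same order for a version of the procedure of Blackwell (1956), which makes essential use of the risk set.

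Procedures that ignore the risk set have returned to attention through the work of Kleinberg, Paes Leme, Schneider and Teng (2023) on U-calibration, which concerns the case $k=1$. Luo, Senapati and Sharan (2024) proved that the order $(mN)^{1/2}$ is best possible. Their upper bound, based on Daskalakis and Syrgkanis (2016), has 2 in place of $\sqrt6$. Dewasurendra (2026), following Frongillo, Luo, Mehta and Schneider (2026), obtained the constant 2 without knowledge of $N$, together with logarithmic bounds for smooth losses.

We ask how far the constant in (1) can be lowered. The answers, for large $m/k$ and then large $N$, are as follows.

| The procedure may use | Limiting constant |
|---|---|
| $N$, but not the risk set | exactly $1/2$ |
| neither $N$ nor the risk set | exactly $\gamma/2=0.6534\ldots$ |
| the (convex) risk set, but not $N$ | at most $1/2$ |

Thus, when $N$ is unknown, no procedure of Hannan's kind matches Blackwell's, however its weights are formed from the past. We know of no earlier determination of either of the first two constants.

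The number $\gamma=1.3069\ldots$ is the best constant in the inequality $E|X_T|\le\gamma E\sqrt T$ of Davis (1976) for stopping times of Brownian motion. Harvey, Liaw, Perkins and Randhawa (2020) proved that $\frac\gamma2\sqrt N$ is the optimal regret with two experts and an unknown horizon. Theirs is the closest earlier work. Our second perturbation density is proportional to the second derivative of their potential, and we use a square root stopping boundary as they do.

The main work here is in the lower bounds. The usual method fixes a risk set and draws independent, identically distributed states. For $k=1$ it yields at most $\frac12BE\|G-EG\|_1$, where $G$ is the vector of state counts, and so cannot give a limiting constant above $(2\pi)^{-1/2}=0.398\ldots$. The last line of the table shows that no argument with a known risk set can give more than $1/2$. We therefore construct a random risk set that depends on the state sequence. It conceals a single Brownian motion which moves many Bayes boundaries together, so that one stopping time serves for all of them.

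Section 1 describes the problem and §2 proves the upper bounds. The construction is given in §3 and applied in §4. The appendix contains the bound for Blackwell's procedure and some probabilistic lemmas.

We write $|x|$ for the Euclidean norm, $x\cdot y$ for the inner product and $x^+$ for the coordinatewise positive part. The vector of ones is $\mathbf 1$, and $E[Y;A]$ means $E[Y1_A]$.

## 1. THE $k$-EXTENDED GAME AND LOSS-FREE PROCEDURES

### 1.1. The game.

The states are $\Theta=\{1,\dots,m\}$, and the risk set $S$ is a nonempty compact subset of $[0,B]^m$. A sequence of states $\theta_{2-k},\theta_{3-k},\dots$ is fixed in advance. At stage $\alpha\ge1$ the player knows the earlier states, chooses $s_\alpha\in S$, possibly at random, and incurs the risk $s_\alpha(\theta_\alpha)$.

The *context* at stage $\alpha$ is $c_\alpha=(\theta_{\alpha-k+1},\dots,\theta_{\alpha-1})$. It is empty if $k=1$. The excess of the total risk over the $k$-extended envelope is
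$$R_N=\sum_{\alpha=1}^NE\,s_\alpha(\theta_\alpha)-\min_{s^*:\Theta^{k-1}\to S}\ \sum_{\alpha=1}^Ns^*(c_\alpha)(\theta_\alpha).\tag{2}$$
The minimum may be taken separately in each context, as in Lemma 3 of Vardeman (1975). We put $d=m^k$.

### 1.2. Loss-free procedures.

A *Bayes response* for $S$ is a Borel map $\sigma:\mathbb R^m\to S$ such that $\sigma(w)$ minimizes $w\cdot s$ over $S$.

A *loss-free procedure* is a sequence $W=(W_1,W_2,\dots)$ of vectors in $\mathbb R^m$, where $W_\alpha$ is a measurable function of the earlier states and of an independent randomization. It may depend on $m$ and $k$, but not on $S$ or $\sigma$. It plays $s_\alpha=\sigma(W_\alpha)$. Define
$$\rho_N(W)=\sup\frac{R_N}{B(dN)^{1/2}},\tag{3}$$
where the supremum is over all risk sets, Bayes responses and state sequences. The bound (1) says that a single $W$ has $\rho_N(W)\le\sqrt6$ for all $N$. The relevant quantity is $\inf_W\rho_N(W)$ when $N$ is known, and $\inf_W\limsup_N\rho_N(W)$ when it is not.

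Our lower bounds allow arbitrary signed $W_\alpha$, while our upper bounds use only probability vectors. A Bayes response restricted to probability vectors is a bounded proper loss, and every bounded Borel proper loss arises in this way after addition of a constant. Hence for $k=1$ and probability vectors $W_\alpha$, the worst case pseudo U-calibration error, which is defined with losses in $[-1,1]$, is $2(mN)^{1/2}\rho_N(W)$.

### 1.3. The constant $\gamma$.

Let
$$f(x)=e^{x^2/2}-x\int_0^xe^{z^2/2}\,dz.\tag{4}$$
The function $f$ is even, with $f(0)=1$ and $f''(x)=-e^{x^2/2}$. It therefore has exactly one positive zero, which is $\gamma$.

## 2. UPPER BOUNDS FOR TWO PROCEDURES EMPLOYING ARTIFICIAL RANDOMIZATION

### 2.1. A lemma.

Let $Z_0,Z_1,\dots$ be bounded symmetric real random variables. They define a loss-free procedure as follows. At each stage, let $n_i$ be the number of earlier stages at which the present context was followed by state $i$. Form a vector $w$ with independent coordinates distributed as $n_i+Z_{n_i}$. Take $W_\alpha=w^+/\|w^+\|_1$, or the uniform probability vector if $w^+=0$.

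The next lemma reduces the analysis to one dimension. It combines the smoothed potential view of perturbation in Abernethy, Lee, Sinha and Tewari (2014) with the decomposition into V-shaped functions used for two states by Kleinberg et al. (2023).

**Lemma 1.** Let $V_n(x)=E|x+Z_n|$, with left derivative $V_n'$. Suppose that $\delta_n\ge0$ and
$$V_{n+1}(x+1)-V_n(x)-V_n'(x)\le\delta_n\quad\text{for all }x\text{ and all }n\ge0.\tag{5}$$
If $N(c,i)$ is the number of stages $\alpha\le N$ with context $c$ and state $i$, then
$$R_N\le\frac B2\sum_{c,i}\Big(E|Z_0|+\sum_{n<N(c,i)}\delta_n\Big).\tag{6}$$

*Proof.* It suffices to treat one context. Put
$$\varphi(w)=\max_{s\in S}\ w^+\cdot(\mathbf 1-s/B).$$
This function is convex, and its slopes in each coordinate lie in $[0,1]$. Let $r(w)=\mathbf 1-s/B$ for the point $s$ that the procedure plays at $w$. For $t>0$,
$$\varphi(w-te_i)\ge(w-te_i)^+\cdot r(w)\ge\varphi(w)-tr_i(w).$$
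So $r_i(w)$ is at least the left partial derivative of $\varphi$ in coordinate $i$.

For a count vector $\mathbf n$, let $F(\mathbf n)=E\varphi(w)$, with $w$ formed from $\mathbf n$ as above. Then $F(0)\le\frac m2E|Z_0|$, and $F(\mathbf n)\ge\varphi(\mathbf n)$ by Jensen's inequality.

Fix all coordinates of $w$ except the $i$th. As a function of that coordinate $x$, $\varphi$ is an affine function plus
$$\tfrac12\int(|x-y|-|y|)\,\mu(dy),$$
where $\mu$ is a measure of mass at most 1. The affine part contributes equally to $F(\mathbf n+e_i)-F(\mathbf n)$ and to the mean left derivative. Apply (5) at $x=n_i-y$, and integrate over $y$ and the other coordinates. This gives
$$F(\mathbf n+e_i)-F(\mathbf n)\le Er_i(w)+\tfrac12\delta_{n_i}.$$
Sum over the stages having the given context. The excess risk in that context is $B$ times the difference between $\varphi$ at the final counts and the sum of the terms $Er_i(w)$, so (6) follows. ∎

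### 2.2. Definition of the procedures.

For $W^{(N)}$, let every $Z_n$ be uniform on $[-H,H]$, where $H=(N/d)^{1/2}$. This is Hannan's cube, centered and held fixed.

For $W^{(\infty)}$, let $Z_n=\sqrt n\,Z$, where $Z$ has density $e^{z^2/2}/(2I)$ on $[-\gamma,\gamma]$ and
$$I=\int_0^\gamma e^{z^2/2}dz=e^{\gamma^2/2}/\gamma.$$
This procedure does not depend on $N$.

### 2.3. Bounds for their risks.

**Theorem 1.** For all $m$, $k$ and $N$, every risk set and Bayes response, and every state sequence,
$$R_N\le\tfrac12B(dN)^{1/2}\qquad\text{for }W^{(N)},\tag{7}$$
$$R_N\le\tfrac\gamma2B(dN)^{1/2}+Bd\big(3+\log(1+N/d)\big)\qquad\text{for }W^{(\infty)}.\tag{8}$$

*Proof.* For $W^{(N)}$, the function $V_n'$ is Lipschitz with constant $1/H$, so (5) holds with $\delta_n=1/(2H)$. Also $E|Z_0|=H/2$. Thus (6) gives $R_N\le\frac B4(dH+N/H)$, which is (7).

For $W^{(\infty)}$, let $v(x)=E|x+Z|$ and
$$\omega(x)=v(x)-xv'(x)=E\big[|Z|;|Z|>|x|\big]=\big(\gamma-e^{x^2/2}/I\big)^+.\tag{9}$$
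The function $\omega$ vanishes outside $[-\gamma,\gamma]$ and is Lipschitz with constant $\gamma^2$. Since $v''$ is twice the density of $Z$, we have $\omega+v''\le\gamma$ almost everywhere.

Put $V(x,t)=\sqrt t\,v(x/\sqrt t)$. Then
$$\partial_tV=\frac{\omega(x/\sqrt t)}{2\sqrt t},\qquad\partial_x^2V=\frac{v''(x/\sqrt t)}{\sqrt t}.$$
For $n\ge1$, Taylor's formula expresses the left side of (5) as
$$\int_n^{n+1}\!\!\int_0^1\Big(\partial_tV(x+1,t)+\tfrac12\partial_x^2V(x+p,n)\Big)\,2(1-p)\,dp\,dt.$$
If $|x+1|\le\gamma\sqrt t$, the numbers $(x+1)/\sqrt t$ and $(x+p)/\sqrt n$ differ by at most $\gamma/(2n)+n^{-1/2}$. Otherwise $\partial_tV(x+1,t)=0$. In both cases the expression in large parentheses is at most
$$\frac{\gamma+\gamma^2\big(\gamma/(2n)+n^{-1/2}\big)}{2\sqrt n}\le\frac\gamma{2\sqrt n}+\frac2n.$$
Take the right side as $\delta_n$. The triangle inequality allows $\delta_0=2+\gamma$. It follows that
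$$\sum_{n<l}\delta_n\le\gamma\sqrt l+6+2\log(1+l).$$
This bound is concave in $l$, the $d$ counts $N(c,i)$ sum to $N$, and $Z_0=0$. Hence (6) gives (8). ∎

### 2.4. A comment on Blackwell's procedure.

The following bound is proved in A.1. It comes from Blackwell's argument after the risks have been centered and rescaled.

**Proposition.** If $S$ is convex, there is a procedure depending on $S$ but not on $N$ such that, for all $N$ and all state sequences,
$$R_N\le\tfrac12B(1+d^{1/2})N^{1/2}.$$

## 3. A RANDOM RISK SET AND STATE SEQUENCE

Let $X$ be a standard Brownian motion, and put $\zeta_j=X_j-X_{j-1}$. Call a stopping time $T$ *simple* if it takes values in $\{1,\dots,J\}$ for some $J$ and is unchanged when $X$ is replaced by $-X$.

Fix a simple $T$, an even integer $b\ge2$ and an integer $M\ge1$. Suppose that $m\ge M(b+J+2)+1$. For a large integer $L$, put
$$a=\frac1b,\qquad\kappa=L^{-1/4},\qquad h=\frac{1-2\kappa}{\kappa\sqrt{bL}}.\tag{10}$$
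Limits in this section are taken as $L\to\infty$, so that $\kappa\to0$ and $h\to0$. Let
$$U=\{u\in[-1,1]^b:\ u\cdot\mathbf 1=0\},$$
and let $P$ be Euclidean projection onto $U$. Fix $u^*\in U$ with every coordinate equal to $\pm1$.

### 3.1. An urn.

A Pólya urn has $b$ colors, each with initial weight $aL/b$. Each draw adds 1 to the weight of the color drawn, and $L$ draws are made. With $G_n$ the vector of counts after $n$ draws, put
$$Y_n=\sqrt{\frac bL}\Big(G_n-\frac nb\mathbf 1\Big),\qquad\mu_n=\frac{Y_n}{a+n/L},\qquad D_n=\frac{Y_L-Y_n}{1-n/L},$$
the last for $n<L$.

Given the first $n$ draws, the next has color $i$ with probability $1/b+\mu_{n,i}/\sqrt{bL}$. In particular, $\mu_n$ is a martingale. If $Y_L$ is given as well, exchangeability shows that this probability becomes
$$\frac1b+\frac{D_{n,i}}{\sqrt{bL}}.\tag{11}$$

Let $\zeta$ be a standard normal variable independent of the urn, and define
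$$y=\frac{Y_L-\zeta u^*}{1+a},\qquad\Delta_n=\sup_{w\in\mathbb R^b,\ 0\le\beta\le\sqrt b}E\big[P(w-\beta y)\cdot(D_n-y)\ \big|\ \text{first }n\text{ draws}\big].\tag{12}$$
The choice $w=0$, $\beta=0$ shows that $\Delta_n\ge0$.

**Lemma 2.** There is a constant $C$ depending only on $b$ such that $E|Y_n|^2\le C$ and $E|D_n|^2\le C/(1-n/L)$. Moreover
$$\limsup_{L\to\infty}\frac1L\sum_{n<L}E\Delta_n\le\sqrt b.$$

The proof is in A.2. A player who knew the sign of $\zeta$ could make $E\,u\cdot(D_n-y)$ of order $b$ by choosing $u=\pm u^*$. Lemma 2 says that choices of the form $P(w-\beta y)$ achieve only order $\sqrt b$. The risk set below confines a loss-free procedure, in effect, to choices of that form.

### 3.2. Blocks, sites and orbits.

Choose $M$ disjoint *blocks* in $\Theta$. Each block has $b$ *plain* states, $J$ *clock* states numbered $1,\dots,J$, and two *label* states $+$ and $-$. The remaining states, of which there is at least one, are *null*.

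A context is plain if all its entries are plain. Assign distinct numbers $q_c\in[0,1]$, not depending on $L$, to the plain contexts. Let $g=\min_{c\ne c'}(q_c-q_{c'})^2/3$, with $g=1$ when $k=1$.

A *site* is a pair $(c,A)$ of a plain context and a block. There are $\nu=M^kb^{k-1}$ sites.

Cyclic shifts divide the $k$-tuples of blocks into *orbits*. A site $(c,A)$ determines such a tuple, namely the blocks of the entries of $c$ followed by $A$, and so belongs to one orbit. An orbit $O$ has $\nu_O=|O|b^{k-1}$ sites, and $|O|\le k$.

Give each orbit its own copy of $X$, and hence of $T$ and $\zeta_1,\dots,\zeta_J$. Give each site $J$ urns. All these Brownian motions and urns are independent. Define $y_{c,A,j}$ by (12), using the $j$th urn of $(c,A)$ and the variable $\zeta_j$ of its orbit.

### 3.3. The risk set.

It is convenient to describe a risk point $s$ by its *gain* $r=\mathbf 1-2s/B\in[-1,1]^m$. For $u\in U$, put
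$$z_{c,A,j}(u)=-h\Big(u\cdot y_{c,A,j}+\frac{|u|^2}{2\sqrt b}\Big).\tag{13}$$
Let $\mathcal G_{c,A}$ consist of the vectors indexed by $A$ with the following properties:

- the plain coordinates form a vector $u\in U$;
- for each $j$, the $j$th clock coordinate is either $z_{c,A,j}(u)$ or $-1$;
- the label coordinates are $\ell_c(\pm)=(\pm2q_c-q_c^2)/3$.

Let $\mathcal E_A$ be the event that every $|Y_L|$ and $|\zeta_j|$ entering the vectors $y_{c,A,j}$, as $c$ and $j$ vary, is at most $L^{1/8}$. By Lemma 2, $\Pr(\mathcal E_A)\to1$. For $L$ large in terms of $b$, all the numbers (13) lie in $[-1,1]$ on $\mathcal E_A$.

Set $\mathcal G_A=\bigcup_c\mathcal G_{c,A}$ on $\mathcal E_A$, and $\mathcal G_A=\{0\}$ otherwise. The gain set is $\prod_A\mathcal G_A$, with gain 0 at the null states. This defines a random compact set $S\subset[0,B]^m$.

A Bayes response maximizes the weighted gain in each block separately. We specify one on $\mathcal E_A$. Given a weight vector, let $w$ be its restriction to the plain states of $A$. Let $\lambda_j$ be the positive part of its weight on the $j$th clock state of $A$, and put $\Lambda=\sum_j\lambda_j$.

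Within $\mathcal G_{c,A}$, take the $j$th clock coordinate to be $z_{c,A,j}(u)$ if $\lambda_j>0$, and $-1$ otherwise. If $\Lambda>0$, completing the square shows that the best plain part is
$$u=P\Big(\frac{\sqrt b}{\Lambda}\Big(\frac wh-\sum_j\lambda_jy_{c,A,j}\Big)\Big).\tag{14}$$
If $\Lambda=0$, take the maximizer of $w\cdot u$ of least norm. Among the candidates so obtained, one for each $c$, choose the best, with ties broken by a fixed order. This response is jointly Borel in the weights and the random data.

### 3.4. The state sequence.

An orbit $O$ is the set of length $k$ windows of a periodic sequence of blocks. *Phase $j$* of $O$ consists of $\nu_OL$ stages, and successive terms of that periodic sequence are assigned to them.

Consider a stage of this phase with context $c$ and assigned block $A$. It is *live* if it is not among the first $k-1$ stages of the phase, $c$ is plain, and fewer than $L$ draws of the $j$th urn of $(c,A)$ have been used. At a live stage, a fresh randomization selects the state to be

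- the next draw of that urn, read as a plain state of $A$, with probability $1-2\kappa$;
- the $j$th clock state of $A$, with probability $\kappa$;
- the label state $\pm$ of $A$, with probability $\kappa(1\pm q_c)/2$.

At any other stage of the phase, the state is a fresh uniform choice among the plain states of $A$. The state always lies in the assigned block, so the site of a live stage belongs to $O$.

The states before stage 1 are null. The orbits are taken in a fixed order. Each is either played or skipped, according to a rule that depends only on the values of $T$ for earlier orbits. An orbit that is played runs through its phases $1,\dots,T$.

Let $N^*$ be the total length of the phases played, and let $\nu^*$ be the number of sites in the orbits played. All states after stage $N^*$ are null, so $R_N=R_{N^*}$ for $N\ge N^*$.

**Lemma 3.** If $K$ is the number of live stages in a phase of $O$, then $K/(\nu_OL)\to1$ in probability.

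*Proof.* Condition only on the earlier states of the phase. The law of the next state is then within total variation distance $2\kappa+L^{-1/2}\max|\mu_n|$ of the uniform law on the plain states of the assigned block. Here the maximum is over $n$ and the urns of the phase. It has bounded mean, by Lemma 2 and Doob's inequality.

The phase can therefore be coupled with a sequence of independent uniform plain states from the assigned blocks, with $o(L)$ expected disagreements. In the independent sequence, the law of large numbers shows that each site of $O$ is visited $L+o(L)$ times, in probability. The same is then true in the phase.

A stage that is not live is among the first $k-1$, or comes within $k-1$ stages after a clock or label state, or visits a site already visited at least $L$ times. There are $o(L)$ such stages, in probability. ∎

### 3.5. A bound for the average excess risk.

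**Lemma 4.** Put
$$\chi=\frac b{b+1}E|X_T|-\frac3{2\sqrt b}ET.$$
For every loss-free procedure, the average of $R_{N^*}$ over the construction satisfies
$$\frac2BE\,R_{N^*}\ge\chi\sqrt{bL}\,E\nu^*-\nu\,\epsilon_L\sqrt L.\tag{15}$$
Here $\epsilon_L\to0$, and $\epsilon_L$ depends only on $L,b,T,M$ and $k$. If $k=1$, it does not depend on $M$.

*Proof.* The left side is at least the expected difference between the total gain of any rule $s^*$ in (2), chosen with knowledge of the construction, and that of the procedure. We first find the mean gain at one stage, and then treat the two totals.

*One stage.* Condition on the past, on the randomization of the procedure, on all the Brownian motions, and on the vectors $Y_L$ of all the urns. At a stage that is not live, every available gain vector has conditional mean 0, because $u\cdot\mathbf 1=0$.

Consider a live stage of phase $j$ at the site $(c,A)$, with $n$ draws of its urn used. Off $\mathcal E_A$ all gains at this stage vanish. On $\mathcal E_A$, subtract $\ell_c(\pm)$ from the gains of both players whenever a label state $\pm$ occurs. This leaves their difference unchanged, and we call the result the net gain.

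Suppose a vector in $\mathcal G_{c',A}$ has plain part $u$ and $j$th clock coordinate $z$. By (10) and (11), its conditional mean net gain is
$$\kappa\Big(h\,u\cdot D_n+z-\tfrac13(q_c-q_{c'})^2\Big).\tag{16}$$

Let $\mathcal P$ be the event that phase $j$ of the orbit $O$ of this site is played. It is determined by the Brownian motions of the earlier orbits and by that of $O$ up to time $j-1$.

*The competing rule.* For each orbit let $\eta=\operatorname{sgn}X_T$. In a plain context $c$, and in each block $A$ for which $\mathcal E_A$ holds, use the element of $\mathcal G_{c,A}$ with plain part $\eta u^*$ and clock coordinates $z_{c,A,j}(\eta u^*)$. Here $\eta$ is the sign for the orbit of $(c,A)$. In other contexts use $\sigma(0)$.

For this rule, (16) equals
$$\kappa h\Big(\eta\,u^*\cdot\Big(D_n-\frac{Y_L}{1+a}\Big)+\frac{b\,\eta\zeta_j}{1+a}-\frac{\sqrt b}2\Big).$$
Changing the sign of the Brownian motion of $O$ reverses $\eta$. It leaves the urns, the state sequence, $\mathcal P$ and $\mathcal E_A$ unchanged. The first term therefore contributes 0 in expectation.

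Now $\kappa h=(1-2\kappa)/\sqrt{bL}$, the events $\mathcal E_A$ have probability tending to 1, and the ratio in Lemma 3 is at most 1. Hence the expected net gain of this rule in phase $j$ of $O$ is
$$\nu_O\sqrt L\Big(\frac{\sqrt b}{1+a}E[\eta\zeta_j;\mathcal P]-\frac12\Pr(\mathcal P)+o(1)\Big).\tag{17}$$

*The procedure.* Return to the live stage above and write $y=y_{c,A,j}$. Compute $w$ and the $\lambda_l$ from the procedure's weight vector. Let $u^0$ be the vector (14) for the true context $c$ if $\lambda_j>0$, and let $u^0=0$ otherwise. In either case
$$u^0=P(w'-\beta y),\qquad0\le\beta\le\sqrt b,$$
where $w'$ and $\beta$ depend only on the weight vector and on the $y_{c,A,l}$ with $l\ne j$.

Put $y^*=\max_{c',l}|y_{c',A,l}|$ and $Q_n=2\sqrt b\,(|D_n|+y^*)$. Note that $|u^0\cdot(D_n-y)|\le Q_n/2$. On $\mathcal E_A$ there are two cases.

- The response chooses the candidate for $c$, and $\lambda_j>0$. Then (16) is at most $\kappa h\,u^0\cdot(D_n-y)$.
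- The response has the wrong label coordinates, or its $j$th clock coordinate is $-1$. Then (16) is at most $\kappa(hQ_n/2-g)$.

Let $Q_n'$ equal $Q_n$ if $\mathcal E_A$ fails or $Q_n>g/h$, and let it be 0 otherwise. In all cases, including the failure of $\mathcal E_A$, the conditional mean net gain is at most
$$\kappa h\big(u^0\cdot(D_n-y)+Q_n'\big).\tag{18}$$

By Lemma 2, $EQ_n^2\le C'/(1-n/L)$ with $C'$ free of $L$. For $n=\lfloor tL\rfloor$ with $0\le t<1$, we have $\Pr(Q_n'\ne0)\to0$, so the Schwarz inequality gives $EQ_n'\to0$. Since $(1-t)^{-1/2}$ is integrable, it follows that $\sum_{n<L}EQ_n'=o(L)$.

To bound the first term of (18), condition instead on all the random ingredients except two: the last $L-n$ draws of this urn, and the increments on $[j-1,j]$ of the Brownian motion of $O$. This conditioning determines whether a given stage is a live stage of phase $j$ at $(c,A)$ with $n$ draws used. On that event it determines the earlier states, and hence $w'$ and $\beta$. The conditional law of $(Y_L,\zeta_j)$ is the one used in (12). Thus $u^0\cdot(D_n-y)$ has conditional mean at most $\Delta_n$.

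Each live stage uses a draw with probability $1-2\kappa$, by a fresh randomization, and each draw is used at most once. Also $\Delta_n+Q_n'\ge0$, and $\mathcal P$ is independent of the urn. By Lemma 2, the expected net gain of the procedure at this site in this phase is therefore at most
$$\frac{\kappa h}{1-2\kappa}\sum_{n<L}\big(\Pr(\mathcal P)E\Delta_n+EQ_n'\big)\le\sqrt L\big(\Pr(\mathcal P)+o(1)\big).\tag{19}$$

*Conclusion.* Subtract $\nu_O$ times (19) from (17), and sum over $j$ and $O$. The decision to play an orbit is independent of its own Brownian motion, and $\sum_{j\le T}\eta\zeta_j=|X_T|$. This gives (15).

None of the error estimates involves the procedure or the rule for skipping. When $k=1$, each orbit is one block with one site, and its error estimates involve only that block. They are then free of $M$. ∎

## 4. THE LOWER BOUNDS

### 4.1. Known horizon.

**Theorem 2.** For every $\delta>0$ there is a constant $C_\delta$ such that, if $m\ge C_\delta k$, then
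$$\inf_W\rho_N(W)\ge\tfrac12-\delta$$
for all $N$ sufficiently large in terms of $m$, $k$ and $\delta$. When $k=1$, it suffices that $m\ge C_\delta$ and $N\ge C_\delta m$.

*Proof.* Let $0<\epsilon<1/2$. By Lemma A2, choose a simple $T$ with $E|X_T|\ge(1-\epsilon)\sqrt{ET}$. There is then a $b_0$ such that $\chi\ge(1-2\epsilon)\sqrt{ET}$ for $b\ge b_0$. Take $b\ge b_0$ and $M\ge M_0=\lceil4J^2/\epsilon^3\rceil$, and put
$$L=\Big\lfloor\frac N{(1+\epsilon)\,\nu\,ET}\Big\rfloor.$$
Play an orbit $O$ exactly when at least $J\nu_OL$ of the $N$ stages remain. Then $N^*\le N$.

Write $T_O$ for the stopping time of $O$. Since $\nu_O/\nu\le k/M^k\le1/M$, the variance of $\sum_O\nu_OT_O$ is at most $J^2\nu^2/M$. By Chebyshev's inequality, this sum is at most $(1+\epsilon/2)\nu ET$ with probability at least $1-\epsilon$. Also $J\nu_O\le\epsilon\nu ET/2$, so on that event every orbit is played. Thus $E\nu^*\ge(1-\epsilon)\nu$.

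Every realization of the construction is among the problems in (3). Since $\nu b=(Mb)^k$, Lemma 4 gives, uniformly in $W$,
$$2\rho_N(W)\ge\frac{(1-\epsilon)(1-2\epsilon)}{\sqrt{1+\epsilon}}\Big(\frac{Mb}m\Big)^{k/2}-o(1)\qquad\text{as }L\to\infty.\tag{20}$$

For general $k$, take $M=M_0$ and let $b$ be the largest even integer with $M(b+J+2)+1\le m$. Then $m-Mb\le M(J+4)$, so
$$(Mb/m)^k\ge1-kM_0(J+4)/m.$$
When $m/k$ is large, this is at least $1-\epsilon$ and $b\ge b_0$. Taking $\epsilon$ small proves the first assertion.

For $k=1$, instead fix an even $b\ge\max(b_0,(J+2)/\epsilon)$, and take $M$ as large as possible. For large $m$ we have $M\ge M_0$ and $Mb/m\ge1-2\epsilon$. Also $L\ge\lfloor N/(2Jm)\rfloor$, and the error term in (20) is uniform in $M$. This proves the second assertion. ∎

### 4.2. Unknown horizon.

**Theorem 3.** For every $\delta>0$ there is a constant $C_\delta$ such that, if $m\ge C_\delta k$, then every loss-free procedure satisfies
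$$\limsup_{N\to\infty}\rho_N(W)\ge\frac\gamma2-\delta.$$

*Proof.* By Lemma A2, choose a simple $T$ with $E|X_T|\ge(\gamma-\delta)E\sqrt T$. Take $M=1$, and let $b$ be the largest even integer with $b+J+3\le m$. There is one orbit, and we play it. Then $\nu^*=\nu=b^{k-1}$ and $N^*=\nu LT\ge L$.

Let $\rho>\limsup_N\rho_N(W)$. For large $L$, every realization of the construction satisfies $R_{N^*}\le\rho B(m^k\nu LT)^{1/2}$. Take expectations, apply (15), and let $L\to\infty$. We obtain
$$2\rho\ge\Big(\frac bm\Big)^{k/2}\frac\chi{E\sqrt T}.$$
Since $m-b\le J+4$, the right side tends to $E|X_T|/E\sqrt T\ge\gamma-\delta$ as $m/k\to\infty$. ∎

### 4.3. The sharp constants.

Theorems 1, 2 and 3 give the following.

**Corollary.** As $m/k\to\infty$, both the lower and the upper limit in $N$ of $\inf_W\rho_N(W)$ tend to $1/2$, while
$$\inf_W\limsup_{N\to\infty}\rho_N(W)\to\frac\gamma2.$$
For proper losses in $[-1,1]$, the minimax pseudo U-calibration error with $m$ outcomes and known horizon $N$ is at most $(mN)^{1/2}$. It equals $(1+o(1))(mN)^{1/2}$ as $m\to\infty$ and $N/m\to\infty$.

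Replacing a risk set by its convex hull preserves the envelope and every Bayes response. The lower bounds therefore hold with only convex risk sets in (3). For large $m/k$, Theorem 3 and the Proposition thus separate Blackwell's procedure from every loss-free procedure that does not know $N$.

We have not determined the best constants for a fixed $m$, nor the best constant for procedures that know the risk set.

## APPENDIX

### A.1. Proof of the Proposition of §2.4.

We use Blackwell's projection argument in conic form, as in Abernethy, Bartlett and Hazan (2011).

Let $\mathcal G\subset[-1,1]^d$ be the product, over contexts, of copies of $\mathbf 1-2S/B$. Let $e_\alpha\in\mathbb R^d$ be the unit vector indexed by $(c_\alpha,\theta_\alpha)$. A choice $r_\alpha\in\mathcal G$ has gain $r_\alpha\cdot e_\alpha$. Put $p=d^{-1/4}$ and
$$\mathcal K=\{t(pr,-1):\ t\ge0,\ r\in\mathcal G\},\qquad x_\alpha=\sum_{l\le\alpha}(e_l,\ p\,r_l\cdot e_l).$$
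The set $\mathcal K$ is a closed convex cone. Let $\pi_\alpha$ be the projection of $x_\alpha$ onto $\mathcal K$. Then $x_\alpha-\pi_\alpha$ is the point of the polar cone nearest to $x_\alpha$.

Choose $r_\alpha\in\mathcal G$ so that $\pi_{\alpha-1}=t(pr_\alpha,-1)$ for some $t\ge0$. The increment $x_\alpha-x_{\alpha-1}$ is then orthogonal to $\pi_{\alpha-1}$. Hence
$$|\pi_\alpha|^2\le|x_\alpha-(x_{\alpha-1}-\pi_{\alpha-1})|^2\le|\pi_{\alpha-1}|^2+1+p^2.$$
For every $r\in\mathcal G$ it follows that
$$p\sum_{\alpha\le N}(r-r_\alpha)\cdot e_\alpha=(pr,-1)\cdot x_N\le(pr,-1)\cdot\pi_N\le\big((1+p^2d)(1+p^2)N\big)^{1/2}.$$
The last expression equals $p(1+d^{1/2})N^{1/2}$. Multiply by $B/(2p)$ and maximize over $r$. ∎

### A.2. A normal inequality and the proof of Lemma 2.

Let $\Sigma$ be the matrix of orthogonal projection onto $\mathbf 1^\perp\subset\mathbb R^b$. The next proof uses the integration by parts formula of Stein (1981). The identification of the divergence of a polyhedral projection with the dimension of a face is familiar from Meyer and Woodroofe (2000).

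**Lemma A1.** Let $\xi$ be normal $(0,v\Sigma)$ with $v>0$, and let $\zeta$ be an independent standard normal variable. For all $w\in\mathbb R^b$ and $\beta\ge0$,
$$E\Big[P\big(w-\beta(\xi-\zeta u^*)\big)\cdot\Big(\frac\xi v+\frac{\zeta u^*}{1+a}\Big)\Big]\le\beta.$$

*Proof.* The left side is 0 if $\beta=0$, so let $\beta>0$. Since $P(x)=P(\Sigma x)$, we may suppose that $w\in\mathbf 1^\perp$. The argument of $P$ then has a density on $\mathbf 1^\perp$.

The map $P$ is Lipschitz and piecewise affine. Almost everywhere its derivative $\Pi$ is the orthogonal projection onto the direction space of a face of $U$. That space consists of the vectors with sum zero supported on some set $F$ of coordinates. Therefore
$$u^*\cdot\Pi u^*\le|F|\le\operatorname{tr}\Pi+1.$$
Integration by parts in $\xi$ and in $\zeta$ shows that the expectation in the lemma equals
$$\beta\,E\Big[\frac{u^*\cdot\Pi u^*}{1+a}-\operatorname{tr}\Pi\Big]\le\beta.\qquad∎$$

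*Proof of Lemma 2.* The draws from a Pólya urn of total weight $A$ and proportions $\pi$ are conditionally independent and identically distributed, given a Dirichlet $(A\pi)$ vector of color probabilities. The counts in $l$ draws have covariance matrix
$$\frac{l(l+A)}{1+A}\big(\operatorname{diag}\pi-\pi\pi'\big).\tag{A1}$$
With $A=aL$, this gives $E|Y_n|^2\le b(1+a)/a$.

For $n<L$, put
$$t=\frac nL,\qquad v=\frac{(1-t)(1+a)}{a+t},\qquad\xi=Y_L-(1+a)\mu_n.$$
Direct substitution gives
$$D_n=\mu_n+\frac\xi{1-t},\qquad y=\mu_n+\frac{\xi-\zeta u^*}{1+a},\qquad D_n-y=\frac\xi v+\frac{\zeta u^*}{1+a}.\tag{A2}$$

Given the first $n$ draws, $\xi$ is $\sqrt{b/L}$ times the centered vector of counts in the remaining draws. Apply (A1) with $A=(a+t)L$ and $l=(1-t)L$. The conditional mean of $|\xi|^2$ is then at most $bv$. With (A2), this proves the bound on $E|D_n|^2$. It also gives
$$\Delta_n\le C(1-t)^{-1/2}\tag{A3}$$
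for a constant $C$ depending only on $b$.

Now let $L\to\infty$ with $t\to t_0\in[0,1)$, and condition on any sequence of histories along which $Y_n$ stays bounded. The proportions in the urn tend to $\mathbf 1/b$. By the normal limit theorems for the Dirichlet and multinomial laws, $\xi$ converges in distribution to a centered normal vector $\xi_0$ with covariance
$$\Big(\frac{(1-t_0)^2}{a+t_0}+1-t_0\Big)\Sigma=v_0\Sigma,\qquad v_0=\lim v>0.$$

Realize this convergence almost surely, with $\zeta$ independent. It also holds in $L^1$, since the second moments are bounded. Use (A2) to express the integrand in (12) in terms of $\xi$, and replace $(\xi,v)$ by $(\xi_0,v_0)$. The integrand changes by at most
$$\sqrt b\,\Big|\frac\xi v-\frac{\xi_0}{v_0}\Big|+\sqrt b\,\min\big(2,|\xi-\xi_0|\big)\,\Big|\frac{\xi_0}{v_0}+\frac{\zeta u^*}{1+a}\Big|.$$
This bound is free of $w$ and $\beta$, and its mean tends to 0. Lemma A1, with $\beta/(1+a)$ in place of $\beta$, now gives $\limsup\Delta_n\le\sqrt b$ along these histories.

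The vectors $Y_n$ are tight. In view of (A3), it follows that $\limsup_LE\Delta_{\lfloor t_0L\rfloor}\le\sqrt b$ for each $t_0<1$. Integrate over $t_0\in[0,1)$ and apply Fatou's lemma, using the integrable bound (A3). ∎

### A.3. Two stopping times.

The following facts are essentially known; see Breiman (1967), Shepp (1967) and Davis (1976) for the square root boundary. We prove them in the form needed above.

**Lemma A2.** For every $\epsilon>0$ there is a simple stopping time with $E|X_T|\ge(1-\epsilon)\sqrt{ET}$. There is also one with $E|X_T|\ge(\gamma-\epsilon)E\sqrt T$.

*Proof.* For the first assertion, begin with the exit time $\tau$ from $(-1,1)$. It has $E|X_\tau|=E\tau=1$.

For the second, choose a positive $x\in(\gamma-\epsilon,\gamma)$ and let
$$\tau=\inf\{t\ge1:|X_t|\ge x\sqrt t\}.$$
By (4), $f(z)-zf'(z)+f''(z)=0$, so Itô's formula shows that $\sqrt t\,f(X_t/\sqrt t)$ is a local martingale for $t\ge1$. On $\{|X_1|<x\}$, the process stopped at $\tau$ is bounded on bounded time intervals. Since $0<f(x)\le f\le1$ on $[-x,x]$,
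$$f(x)\,E\big[\sqrt{\min(\tau,t)};\,|X_1|<x\big]\le1\qquad\text{for all }t\ge1.$$
Thus $E\sqrt\tau<\infty$, and $E|X_\tau|\ge xE\sqrt\tau$.

In either case put $\tau_p=\min(\lceil p\tau\rceil/p,\ p)$ for positive integers $p$. Then $\tau_p\to\tau$ and $\tau_p\le\tau+1$. Apply Fatou's lemma to $|X_{\tau_p}|$, and dominated convergence to $\tau_p$ or $\sqrt{\tau_p}$. This shows that $\tau_p$ satisfies the required inequality for large $p$.

Finally, $T=p\tau_p$ is a simple stopping time of the Brownian motion $\sqrt p\,X_{t/p}$, and both inequalities are invariant under this change of scale. ∎
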